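# Large Stepsize Gradient Descent for Two-Layer Networks with a Trainable Output Scale: Logarithmic Dependence on the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent (GD) with a large stepsize makes the logistic risk very small after an initial oscillatory phase. For linear predictors, and for two-layer networks with a frozen outer layer, this phase can last about $1/\gamma^2$ steps, where $\gamma$ is the margin. We show that training one more scalar, the output scale of the network, reduces the dependence on the margin to $\log(1/\gamma)$. The result holds for constant stepsizes, every width, every nearly homogeneous leaky activation, and every linearly separable dataset. Its constant depends on the network, the labels and the features orthogonal to a separator, but not on the features along it. For symmetric data satisfying a small-ball condition, we give an explicit dimension-free bound with the entire outer layer trained. Finally, on six points in the plane, training the outer layer reaches arbitrarily small risk in $O(\log(1/\gamma))$ steps, while freezing it requires $\tilde\Omega(1/\gamma^2)$ steps for every constant stepsize. The speedup is caused by the oscillations, which shrink the output scale geometrically and thereby anneal the effective stepsize of the hidden layer.

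## 1 Introduction

Stepsizes far above the classical stability limit can provably help in classification. For logistic regression on data with margin $\gamma$, Wu et al. (2024) showed that $T$ steps of GD with a suitable constant stepsize give risk $\tilde O(1/(\gamma^4T^2))$. The trajectory passes through an oscillatory *edge of stability* (EoS) phase, so named by Cohen et al. (2021), and then through a monotone *stable* phase. Cai et al. (2024) established the same picture for nonlinear two-layer networks of any width whose outer layer is frozen.

Later work has greatly improved the dependence on the target risk. The guarantees still require about $1/\gamma^2$ initial steps, which is the cost of the perceptron (Novikoff, 1962; Zhang et al., 2025; Crawshaw and Liu, 2026). This theory thus says that a network does about as well as a linear predictor. It leaves open how much more the EoS phase can achieve when the model has more than one trainable layer.

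We show that the gain can be exponential. Cai et al. (2024) examined a fixed factor $b$ multiplying their network and found the same $1/T^2$ rate for every $b\ge1$. We let GD train this factor.

**Setup.** The dataset is $(x_i,y_i)_{i=1}^n$, with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. For fixed signs $a_j\in\{\pm1\}$ and parameters $\theta=(b,W)$, where $W=(w^{(j)})_{j=1}^m$, define

$$
f(\theta;x):=b\,F(W;x),\qquad F(W;x):=\frac1m\sum_{j=1}^m a_j\,\phi(x^\top w^{(j)}),
$$

$$
L(\theta):=\frac1n\sum_{i=1}^n\ell\big(y_if(\theta;x_i)\big),\qquad \ell(z):=\log(1+e^{-z}).
$$

Starting from $b_0=1$, we run

$$
W_{t+1}=W_t-m\eta\,\nabla_WL(\theta_t),\qquad b_{t+1}=b_t-\frac{\lambda}{\eta}\,\partial_bL(\theta_t). \tag{GD}
$$

Both stepsizes are constant. The choice $\lambda=0$ is the algorithm of Cai et al. (2024). We take $\eta$ large, as they do, and keep $\lambda>0$ fixed. If $\phi$ is positively homogeneous, rescaling $b$ and $W$ in opposite directions turns (GD) into ordinary GD with the single stepsize $\sqrt{m\lambda}$, started from a large output scale.

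**Observation.** The following heuristic explains our results. For large $\eta$, the rescaled hidden weights $\Omega$ approximately follow

$$
\Omega_{t+1}=\Omega_t+b_tG_t,\qquad b_{t+1}=b_t-\lambda h_t .
$$

Here $G_t$ is a batch perceptron direction, and $h_t=-\langle G_t,\Omega_t\rangle\ge0$ is the average violation of the constraints. The squared norm of $\Omega_t$ changes by $-2b_th_t+b_t^2\|G_t\|^2$. If the weights merely bounce back and forth, these changes cancel, so $h_t$ is about $b_t\|G_t\|^2/2$ on average. Then $b_t$ decays geometrically. Since $b_t$ is also the step length of the hidden layer, the bounces soon become small enough to fit inside the set of separators.

**Contributions.**

1. For nearly homogeneous leaky activations, any width and any linearly separable dataset, the EoS phase of (GD) ends within $O(\log(1/\gamma))$ steps, at risk at most $e^{-\sqrt\eta}$ (Theorem 2.1). This holds with high probability over the initialization, for all small $\lambda$ and all $\eta$ above a polynomial in $1/\gamma$. The hidden constant does not depend on the components of the inputs along the separator.

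2. For symmetric data satisfying a small-ball condition, training the whole outer layer reaches classification error $\varepsilon$ in an explicit number of steps, logarithmic in $1/\gamma$ and independent of the width and the dimension (Theorem 3.1). This covers ReLU, GELU, SiLU and softplus.

3. On an explicit dataset, and from the same initialization, a frozen outer layer needs $\tilde\Omega(1/\gamma^2)$ steps for every stepsize, whereas a trained one needs $O(\log(1/\gamma))$ steps (Theorem 4.1).

## 2 Phase Transition in Logarithmic Time

Our conditions on the activation follow Cai et al. (2024), except that smoothness is optional.

**Assumption 1 (Activation).** The function $\phi$ is continuous, and it is continuously differentiable except possibly at $0$, where $\phi'(0)$ denotes a fixed number. There are $\alpha\in(0,1]$ and $\kappa\ge0$ such that, for every $z$:

- **Derivative condition.** $\alpha\le\phi'(z)\le1$.
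- **Near-homogeneity.** $|\phi(z)-z\phi'(z)|\le\kappa$.

Examples include the identity, leaky ReLU, and the leaky versions of GELU, SiLU, softplus and tanh.

**Assumption 2 (Linear separability).** We have $\|x_i\|\le1$, and there is a unit vector $w_*$ such that

$$
x_i=y_ic_i\,w_*+\xi_i,\qquad c_i\ge\gamma>0,\qquad \xi_i\perp w_* .
$$

This is the usual margin condition, written in coordinates. We call $c_i$ the *signal* and $\xi_i$ the *nuisance*. Nothing is assumed about the nuisance, and the algorithm does not know $w_*$.

**Theorem 2.1 (Logarithmic phase transition).** Fix an activation satisfying Assumption 1, a width $m$, signs $(a_j)$, a direction $w_*$, and the labels and nuisance $(y_i,\xi_i)_{i=1}^n$. There are $\lambda_0\in(0,1)$ and $C\ge1$, depending only on these, with the following property.

Let $\gamma\in(0,1]$, and let $(c_i)$ be any signal for which Assumption 2 holds. Let $\delta\in(0,1)$ and

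$$
0<\lambda\le\lambda_0,\qquad 0<\sigma\le\frac{\alpha\gamma}{2n\sqrt d},\qquad \eta\ge\frac{(2/\gamma)^{C/\lambda}}{\sigma^2\delta^2}.
$$

Draw the entries of $W_0$ independently and uniformly from $[-\sigma\eta,\sigma\eta]$. Then, with probability at least $1-\delta$, (GD) satisfies the following.

- **Fast optimization.** There is a time $s\le \frac C\lambda\log\frac2\gamma$ with $L(\theta_s)\le e^{-\sqrt\eta}$.
- **Stable phase.** If $\phi'$ is Lipschitz, then $(L(\theta_t))_{t\ge s}$ decreases monotonically to zero.

The proof is in Appendices A and B. The theorem says that making the separating feature weaker by a constant factor adds only a constant to the bound on the number of steps. One value of $\lambda$ works for all margins. The bound on $s$ does not involve $\eta$, so any target risk is reached within the same number of steps by increasing $\eta$.

There are two obstacles to making the heuristic of Section 1 rigorous.

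The first is that $b_t$ could fall to zero before the hidden layer has adapted. We must show that $h_t=O(b_t)$ at all times, although $h_t$ is a non-convex function of the weights. We prove that around every iterate there is a scale at which the network is nearly homogeneous *about that iterate*. The perceptron argument can then be restarted there.

The second is that the decay of $b_t$ can stall, because $h_t$ may become much smaller than $b_t$ while the data are still misclassified. This happens in the example of Section 4. We show that every long stall contains a block of steps whose nuisance gradients cancel exactly. Each such block has its own potential, which allows it to recur only logarithmically many times.

**Limitations.** The proof of Theorem 2.1 uses repeated pigeonhole arguments, and the resulting constants $C$ and $1/\lambda_0$ are of tower type in $n$ and $m$. The theorem determines the dependence on the margin for fixed nuisance. It does not give a polynomial-time algorithm for linear programming. It also trains only the common scale of the outer layer. The next two sections give explicit constants and train the entire outer layer, for more structured data.

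**Comparisons to existing works.** The accelerated bound of Cai et al. (2024) needs a budget of order $n/\gamma^2$ steps. Theorem 4.1 shows that for their algorithm the power of $\gamma$ cannot be improved, even with fixed nuisance. Theorem 2.1 does not conflict with the $\Omega(1/\gamma^2)$ lower bound for first-order methods of Zhang et al. (2025), whose hard instances grow in size as $\gamma$ decreases.

## 3 Explicit Rates with a Fully Trained Outer Layer

We now give each neuron its own outer weight:

$$
f(\theta;x)=\frac1m\sum_{j=1}^m b^{(j)}a_j\,\phi(x^\top w^{(j)}),\qquad b_0^{(j)}=1,\quad w_0^{(j)}=0. \tag{1}
$$

The hidden weights use stepsize $m\eta$, and each $b^{(j)}$ uses stepsize $m\lambda/\eta$. In this section the risk is taken over a distribution of $(x,y)$ with $\mathbb E\|x\|<\infty$, which may be an empirical distribution.

**Assumption 3 (Symmetry).** For some $\mu>0$, we have $\phi(z)-\phi(-z)=2\mu z$ and $\phi'(z)+\phi'(-z)=2\mu$ for all $z$, and $\phi'$ is bounded. Exactly half of the $a_j$ are positive, and $(x,y)$ has the same law as $(-x,-y)$. The last two conditions are not required when $\phi$ is the identity.

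The activation condition holds for ReLU with $\phi'(0)=1/2$, for GELU, SiLU and softplus, and for their leaky versions. Symmetric data were used by Lyu et al. (2021). As in their work, symmetry ties the network to a linear classifier (Lemma C.1).

**Theorem 3.1 (A dimension-free bound).** Suppose Assumption 3 holds and $yx^\top w_*\ge\gamma$ almost surely, where $\|w_*\|=1$ and $\gamma\in(0,1]$. Write $w^\perp$ for the component of $w$ orthogonal to $w_*$. Suppose that for some $\varepsilon,r\in(0,1]$ and every $w$ with $w^\perp\ne0$,

$$
\mathbb E\,(x^\top w^\perp)^2\le\|w^\perp\|^2,\qquad \Pr\big(|x^\top w|\le r\|w^\perp\|\big)\le\varepsilon/2. \tag{2}
$$

Set $\varrho:=r\varepsilon/4$. If $0<\lambda\mu^2\le\varrho^2/2$ and $\eta\mu^2\ge4/(\varrho^2\varepsilon\gamma^4)$, then GD on (1) satisfies $\Pr(yf(\theta_t;x)\le0)\le\varepsilon$ at some time

$$
t\le3+\frac{2}{\lambda\mu^2\varrho^2}\log\frac{2}{\varrho\sqrt\varepsilon\,\gamma^2}.
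$$

The proof is in Appendix C.

**Example 3.2 (A weak feature among strong noisy ones).** Let $yx=\gamma w_*+\xi$, with $y$ uniform and independent of $\xi$. Let $\xi$ be Gaussian on $w_*^\perp$, with covariance $I/4$ and a mean of norm at most $1/2$. The nuisance may thus be correlated with the label. Condition (2) holds with $r=\varepsilon/8$. The largest permitted $\lambda$ gives error $\varepsilon$ within $O(\varepsilon^{-8}\log(2/(\varepsilon\gamma)))$ steps.

## 4 An Exponential Separation

Let

$$
z_1=(\gamma,\tfrac12),\qquad z_2=(\gamma,-\tfrac12),\qquad z_3=(\tfrac12,\tfrac18),
$$

and consider the six examples $(z_k,+1)$ and $(-z_k,-1)$, for $k=1,2,3$. For small $\gamma$ their margin is $\gamma$, and their nuisance does not depend on $\gamma$.

**Theorem 4.1 (Frozen versus trained outer layer).** Let $0<\gamma\le1/64$. Train the network (1) on this dataset under Assumption 3.

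- **Frozen outer layer.** If $\lambda=0$, then for every $\eta>0$,
$$
L(\theta_t)\ge\frac1{10}\quad\text{for all}\quad t\le\frac{c}{\gamma^2\log^2(1/\gamma)},
$$
where $c>0$ is an absolute constant.
- **Trained outer layer.** For all but countably many $\lambda\in(0,36/\mu^2)$, there is a time
$$
T\le3+\frac{216}{\lambda\mu^2}\log\frac1{2\gamma},
$$
independent of $\eta$, such that $L(\theta_T)\le e^{-\Omega(\eta)}$ as $\eta\to\infty$.

The proof is in Appendix D. With a frozen outer layer, a small stepsize makes slow progress along $w_*$, and a large one keeps jumping across the narrow cone of separators. A trained outer layer lets GD start with long steps and finish with short ones.

## 5 Related Works

**Large stepsizes in classification.** Following Wu et al. (2024), the EoS phase of logistic regression has been analyzed more sharply by Crawshaw and Liu (2026), Gong and Li (2026), and Wen et al. (2026). Zhang et al. (2025) treat adaptive stepsizes. For networks, Cai et al. (2025) study the implicit bias once the risk is small, Emmanouilidis et al. (2026) study stochastic gradients and multiple classes, and Nguyen et al. (2026) study a minimal ReLU classifier without linear separability. Kapoor and Ge (2026) train both layers of a rank-one linear network and prove persistent oscillation in a limit where the margin vanishes. To our knowledge, none of these works gives a step count logarithmic in $1/\gamma$.

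**Oscillation and layer norms.** It is known that oscillations can shrink one factor of a product (Lewkowycz et al., 2020; Wang et al., 2022; Ahn et al., 2023), and that they can help a network learn weak features (Lu et al., 2024). The decay of $b_t$ is an instance of the first effect. Our contribution is to control it across all scales down to the margin and to derive a complexity bound from it.

**Faster perceptrons.** Momentum improves $1/\gamma^2$ to $\tilde O(1/\gamma)$ for linear predictors (Ji et al., 2021). Explicitly rescaling the data gives a polynomial-time algorithm (Dunagan and Vempala, 2008). Subgradient methods with prescribed geometrically decaying stepsizes converge linearly on sharp convex or weakly convex problems (Goffin, 1977; Davis et al., 2018). In (GD) no such schedule is supplied, and the limiting objective need not be weakly convex.

**Comparison with Tyurin (2025a,b).** Viewing large stepsize GD as a batch perceptron is an idea of Tyurin (2025a). Tyurin (2025b) extended it to two-layer models and proved an acceleration from $\Omega(d)$ to $\tilde O(\sqrt d)$ steps on a minimal example. This is the closest earlier result, and it follows the proposal of Arora et al. (2018) that extra layers can accelerate optimization. Our speedup is exponential, and Theorem 2.1 allows arbitrary nuisance, width and leaky activation.

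**Comparison with Cai et al. (2024).** We take from that paper the model, the output scale, and the idea of combining near-homogeneity with a perceptron argument. They apply this combination once, around the origin. We apply it around each iterate, at a scale that shrinks with $b_t$.

## 6 Conclusion

With a trainable output scale, the oscillations of large stepsize GD generate a geometric stepsize schedule for the hidden layer. This changes the dependence of the EoS phase on the margin from quadratic to logarithmic. Two questions remain open. One is whether the constant in Theorem 2.1 can be made polynomial in a natural condition number of the nuisance. The other is whether the theorem holds, without symmetry, when every outer weight is trained separately.

## References

- K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via edge of stability. NeurIPS, 2023.
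- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- Y. Cai, J. Wu, S. Mei, M. Lindsey, P. L. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization. arXiv:2406.08654, 2024.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- M. Crawshaw, M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.
- D. Davis, D. Drusvyatskiy, K. J. MacPhee, C. Paquette. Subgradient methods for sharp weakly convex functions. J. Optim. Theory Appl., 2018.
- J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program., 2008.
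- K. Emmanouilidis, L. MacDonald, S. Tarmoun, R. Vidal. Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability. arXiv:2606.30930, 2026.
- J.-L. Goffin. On convergence rates of subgradient optimization methods. Math. Program., 1977.
- X. Gong, A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
- Z. Ji, N. Srebro, M. Telgarsky. Fast margin maximization via dual acceleration. ICML, 2021.
- R. Kapoor, R. Ge. Understanding edge of stability in rank-1 linear models for binary classification. arXiv:2612.29835, 2026.
- A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: The catapult mechanism. arXiv:2003.02218, 2020.
- M. Lu, B. Wu, X. Yang, D. Zou. Benign oscillation of stochastic gradient descent with large learning rates. ICLR, 2024.
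- K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.
- Q. Nguyen, R. Yadav, P. Mody, M. Schmidt. A minimal ReLU classifier on non-linearly separable data: Convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007, 2026.
- A. B. J. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- A. Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. AAAI, 2025a.
- A. Tyurin. Gradient descent as a perceptron algorithm: Understanding dynamics and implicit acceleration. arXiv preprint, 2025b.
- Y. Wang, M. Chen, T. Zhao, M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. ICLR, 2022.
- H. Wen, K. Wen, J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
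- J. Wu, P. L. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. COLT, 2024.
- R. Zhang, J. Wu, L. Lin, P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

## A Analysis of the Limiting Dynamics

This appendix studies the limit of (GD) as $\eta\to\infty$. Section A.1 shows that $h_t=O(b_t)$. Section A.2 treats stalls, and Section A.3 counts the steps.

**Notation.** Assumption 1 gives $|(\phi(z)/z)'|\le\kappa/z^2$ for $z\ne0$. Hence the limits $\alpha_\pm:=\lim_{z\to\pm\infty}\phi(z)/z\in[\alpha,1]$ exist. Let $S(z):=\alpha_+$ for $z\ge0$ and $S(z):=\alpha_-$ for $z<0$. Integrating the same bound and using near-homogeneity again gives

$$
|\phi(z)-S(z)z|\le\kappa,\qquad |\phi'(z)-S(z)|\le2\kappa/|z|\quad(z\neq 0). \tag{3}
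$$

Put $z_i:=y_ix_i$. We use the coordinates $\Omega=(\omega^{(j)})_{j=1}^m$, where $\omega^{(j)}=a_jw^{(j)}/\eta$, with the inner product

$$
\langle\Omega,\Omega'\rangle:=\frac1m\sum_j\omega^{(j)\top}\omega'^{(j)} .
$$

Define

$$
s_{ij}(\Omega):=S(a_jx_i^\top\omega^{(j)}),\qquad q_i(\Omega):=\frac1m\sum_js_{ij}(\Omega)\,z_i^\top\omega^{(j)},\qquad h(\Omega):=\frac1n\sum_i\max\{-q_i(\Omega),0\}.
$$

The functions $q_i$ and $h$ are $1$-Lipschitz.

The *pattern* of $\Omega$ is $p=(M,(s_{ij}))$, where $M=\{i:q_i(\Omega)<0\}$. There are at most $N:=2^{n(m+1)}$ patterns. For each one, set

$$
G_p:=\Big(\frac1n\sum_{i\in M}s_{ij}z_i\Big)_{j=1}^m=G_p^\parallel+G_p^\perp,
$$

where every block is split into its parts along and orthogonal to $w_*$. Each block of $G_p$ has norm at most one. The finitely many vectors $G_p^\perp$ do not depend on the signal.

The *limiting orbit* starts from $b_0=1$ and follows

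$$
\Omega_{t+1}=\Omega_t+b_tG_t,\qquad b_{t+1}=b_t-\lambda h_t, \tag{4}
$$

where $p_t$ is the pattern of $\Omega_t$, $G_t:=G_{p_t}$, and $h_t:=h(\Omega_t)=-\langle G_t,\Omega_t\rangle$. It stops at $\tau:=\inf\{t:h_t=0\}$.

Let $\gamma_1:=\alpha\gamma/n$, and assume $\|\omega_0^{(j)}\|\le\gamma_1/2$ for all $j$. If $M\neq\emptyset$, every block of $G_p$ has $w_*$-component at least $\gamma_1$. Therefore, as long as the orbit runs and the $b_t$ stay positive, every such pattern $p$ satisfies

$$
\langle G_p^\parallel,\Omega_{t+1}-\Omega_t\rangle\ge\gamma_1^2b_t\quad(t\ge0),\qquad \langle G_p^\parallel,\Omega_t\rangle\ge\gamma_1^2/2\quad(t\ge1). \tag{5}
$$

We use the following constants. None depends on the signal.

- Let $\rho\in(0,1]$ be such that the convex hull of any subset of $\{G_p^\perp\}$ either contains $0$ or has distance at least $\rho$ from $0$.
- Let $B:=\lceil21/\rho^2\rceil$ and $K_1:=B^{nm+1}$.
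- Let $J_1:=2$, $J_k:=J_{k-1}(k^{J_{k-1}}+1)$, and $K_2:=J_N$.
- Let $\nu\in(0,1]$ be such that every sum of at most $K_2$ vectors $G_p^\perp$, with repetitions allowed, is zero or has norm at least $\nu$.
- Let $\varepsilon_0:=\nu^2/(4K_2)$ and $\lambda_0:=\min\{1/(200K_1^3),\,1/K_2^2\}$.

Throughout, $0<\lambda\le\lambda_0$.

**Proposition A.1 (Stopping time).** There is $C_1\ge1$, independent of the signal, $\lambda$ and $\Omega_0$, such that $\tau\le(C_1/\lambda)\log(2/\gamma)$. Moreover, $b_t/2\le b_{t+1}\le b_t$ for $t<\tau$.

There is nothing to prove if $\tau=0$, so assume $\tau\ge1$.

### A.1 The Violation Tracks the Output Scale

**Lemma A.2 (A local perceptron argument).** Let $t,H\ge1$ be integers with $t+HK_1<\tau$. Suppose that $b_k>0$ for $k\le t$, that $b_t/2\le b_k\le b_t$ for $t\le k\le t+HK_1$, and that

$$
h_t+\gamma_1^2/2>2HK_1b_t. \tag{6}
$$

Then $h_k\le h_t-Hb_t$ for some $k\in(t,t+HK_1]$.

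*Proof.* Write $b=b_t$. Consider the $nm+1$ disjoint intervals $(HB^lb,HB^{l+1}b]$, for $0\le l\le nm$. One of them contains none of the $nm$ numbers $|z_i^\top\omega_t^{(j)}|$. Write it as $(Rb,Kb]$. Then $R\ge H$ and $K=BR\le HK_1$. Below, $k$ ranges over $[t,t+K)$.

**Step 1: the orbit travels far.** We have $\|\Omega_k-\Omega_t\|\le Kb$, and so $h_k\ge h_t-Kb$. By (5) and (6),

$$
\langle G_k^\perp,\Omega_t\rangle\le\langle G_k,\Omega_k\rangle+Kb-\gamma_1^2/2\le-h_t+2Kb-\gamma_1^2/2<0 .
$$

Thus the convex hull of these $G_k^\perp$ does not contain $0$. By the definition of $\rho$,

$$
\|\Omega_{t+K}-\Omega_t\|\ge\Big\|\sum_kb_kG_k^\perp\Big\|\ge\rho Kb/2. \tag{7}
$$

**Step 2: near-homogeneity about $\Omega_t$.** If $s_{ij}(\Omega_k)\ne s_{ij}(\Omega_t)$, the corresponding preactivation has changed sign, so $|z_i^\top\omega_t^{(j)}|\le Kb$. By the choice of the interval, this number is then at most $Rb$. Replacing the slopes at time $k$ by those at time $t$ therefore gives

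$$
-\langle G_k,\Omega_t\rangle\le-\frac1n\sum_{i\in M_k}q_i(\Omega_t)+Rb\le h_t+Rb,
$$

where $M_k$ is the misclassified set at time $k$. Hence $\langle G_k,\Omega_k-\Omega_t\rangle\le h_t-h_k+Rb$.

Suppose that $h_k>h_t-Hb$ for all $k$. Then

$$
\|\Omega_{t+K}-\Omega_t\|^2=\sum_k\Big(2b_k\langle G_k,\Omega_k-\Omega_t\rangle+b_k^2\|G_k\|^2\Big)\le K(2H+2R+1)b^2\le5KRb^2 .
$$

With (7), this gives $K\le20R/\rho^2$, which contradicts $K=BR$. ∎

**Lemma A.3 (Tracking).** For every $t\le\tau$, we have $b_t>0$ and $h_t\le10K_1b_t$.

*Proof.* Call a time $t\in[1,\tau]$ *good* if $b_0,\dots,b_t>0$ and $h_t\le(3K_1+2)b_t$. Since $h_0\le1$, the claim holds at time $0$. Also $b_1\ge1/2$ and $h_1\le2$, so time $1$ is good.

Let $t<\tau$ be good. A step with $b_k>0$ changes $h$ by at most $b_k$. Induction on $k$ then gives, for $t\le k\le\min\{t+K_1,\tau\}$,

$$
h_k\le h_t+K_1b_t\le5K_1b_t,\qquad b_t\ge b_k\ge(1-5\lambda K_1^2)b_t\ge\Big(1-\frac1{40K_1}\Big)b_t. \tag{8}
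$$

The claim therefore holds at all these times. It remains to find a later good time among them.

If $h_t<3K_1b_t$, take $k=t+1$. If $h_t\ge3K_1b_t$, then $h$ stays positive for the next $K_1$ steps, and Lemma A.2 with $H=1$ provides $k$ with $h_k\le h_t-b_t$. In both cases, (8) gives

$$
h_k\le(3K_1+1)b_t\le(3K_1+2)b_k,
$$

so $k$ is good. ∎

In particular, $b_{t+1}\ge(1-10\lambda K_1)b_t\ge b_t/2$, and (5) holds along the whole orbit.

**Lemma A.4 (A small scale forces stopping).** Let $b_*:=\gamma_1^2/(40K_1^2)$. If $1\le t\le\tau$ and $b_t<b_*$, then $\tau\le t+10K_1^2$.

*Proof.* Suppose not, and take $H=10K_1$. For $t\le k\le t+HK_1$, Lemma A.3 gives $b_k\ge(1-100\lambda K_1^3)b_t\ge b_t/2$. Condition (6) holds because $b_t<b_*$. Lemma A.2 then gives a time $k<\tau$ with $h_k\le h_t-10K_1b_t\le0$, which is impossible. ∎

### A.2 Stalls and Cycles

A *cycle* is a nonempty sequence of at most $K_2$ patterns whose vectors $G_p^\perp$ sum to zero. We first need a fact about words.

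**Lemma A.5 (A repeated factor).** Every word of length $J_k$ over an alphabet of $k$ letters has a contiguous factor $XYX$, where $X$ is nonempty, $Y$ may be empty, and every letter of $Y$ occurs in $X$.

*Proof.* The case $k=1$ is clear. For $k>1$, cut the word into $k^{J_{k-1}}+1$ blocks of length $J_{k-1}$. If some block misses a letter, apply induction to that block. Otherwise every block contains all $k$ letters. Two blocks coincide, and we take them as the two copies of $X$. ∎

**Lemma A.6 (Every stall contains a cycle).** Suppose that $t+K_2\le\tau$ and that $h_k<\varepsilon_0b_k$ for all $k\in[t,t+K_2)$. Then the patterns on some subinterval of $[t,t+K_2)$ form a cycle.

*Proof.* Write $b=b_t$. On the given interval, $0<h_k\le\varepsilon_0b$ and $0\le b-b_k\le\lambda K_2\varepsilon_0b$.

Apply Lemma A.5 to the sequence of patterns. Let $s<s'$ be the starting times of the two copies of $X$, and set $\Gamma:=\sum_{k=s}^{s'-1}G_k$. Fix $0\le o<|X|$. Since the two copies agree, $\sum_{k=s+o}^{s'+o-1}G_k=\Gamma$. Hence

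$$
\|\Omega_{s'+o}-\Omega_{s+o}-b\,\Gamma\|\le\lambda K_2^2\varepsilon_0b\le\varepsilon_0b .
$$

Also $G_{s+o}=G_{s'+o}$, so

$$
|\langle G_{s+o},\Omega_{s'+o}-\Omega_{s+o}\rangle|=|h_{s+o}-h_{s'+o}|\le\varepsilon_0b .
$$

Together these give $|\langle G_{s+o},\Gamma\rangle|\le2\varepsilon_0$. Every pattern on $[s,s')$ occurs in $X$, so

$$
\|\Gamma\|^2=\sum_{k=s}^{s'-1}\langle G_k,\Gamma\rangle\le2K_2\varepsilon_0<\nu^2 .
$$

By the definition of $\nu$, we conclude that $\sum_{k=s}^{s'-1}G_k^\perp=0$. ∎

Let $T_*$ be the first $t\ge1$ with $t=\tau$ or $b_t<b_*$, and let $T_*=\infty$ if there is none.

**Lemma A.7 (A cycle recurs only logarithmically often).** The number of disjoint occurrences of a fixed cycle in $[1,T_*)$ is at most

$$
2+\frac{\log\big(K_2/(\gamma_1^2b_*)\big)}{\log(1+\lambda\nu^2/3)} .
$$

*Proof.* Summing over the patterns of the cycle, define

$$
\Gamma:=\sum G_p^\parallel,\qquad Q:=\frac12\sum\|G_p^\perp\|^2,\qquad E(t):=Qb_t-\langle\Gamma,\Omega_t\rangle .
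$$

By (5), the potential $E$ decreases at every step of the orbit, whichever pattern is used. Also $E(t)\le K_2$ for $t\ge1$.

Suppose that the cycle occurs on $[s,s')\subset[1,T_*)$. Put $\bar h:=\sum_{k=s}^{s'-1}h_k>0$, so that $b_s-b_{s'}=\lambda\bar h$. Using (4) and $\sum_kG_k^\perp=0$,

$$
\bar h=-\sum_{s\le l<k<s'}b_l\langle G_k^\perp,G_l^\perp\rangle-\sum_{k=s}^{s'-1}\langle G_k^\parallel,\Omega_k\rangle .
$$

The same cancellation gives $-\sum_{l<k}\langle G_k^\perp,G_l^\perp\rangle=Q$. Replacing every $b_l$ by $b_s$, or every $b_l$ by $b_{s'}$, changes the first sum by at most $K_2^2\lambda\bar h/2\le\bar h/2$. By (5), the second sum lies between $\langle\Gamma,\Omega_s\rangle$ and $\langle\Gamma,\Omega_{s'}\rangle$. Therefore

$$
E(s)\ge\bar h/2>0,\qquad E(s')\le3\bar h/2 .
$$

The first inequality forces $Q>0$, and hence $Q\ge\nu^2/2$. Using the second inequality and (5),

$$
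E(s)-E(s')\ge Q\lambda\bar h+\gamma_1^2b_*\ge\frac{\lambda\nu^2}{3}E(s')+\gamma_1^2b_* .
$$

Let $s_1<\dots<s_I$ be the starting times of disjoint occurrences. Since $E$ is decreasing,

$$
E(s_i)\ge(1+\lambda\nu^2/3)\,E(s_{i+1})+\gamma_1^2b_*\qquad(i<I).
$$

As $E(s_I)>0$, for $I\ge2$ we get $K_2\ge E(s_1)\ge(1+\lambda\nu^2/3)^{I-2}\gamma_1^2b_*$. This is the claimed bound. ∎

### A.3 Proof of Proposition A.1

Cut $[1,T_*)$ into consecutive blocks of length $K_2$, discarding at most one incomplete block.

A block containing a step with $h_k\ge\varepsilon_0b_k$ multiplies $b$ by at most $1-\lambda\varepsilon_0$. Since $b_t\ge b_*$ before $T_*$, there are at most $1+\log(1/b_*)/(\lambda\varepsilon_0)$ such blocks.

By Lemma A.6, every other block contains a cycle. There are at most $K_2N^{K_2}$ cycles, and Lemma A.7 bounds the occurrences of each.

Both $\log(1/b_*)$ and $\log(1/\gamma_1)$ are at most a constant times $\log(2/\gamma)$. Thus $T_*$ is at most a constant times $\lambda^{-1}\log(2/\gamma)$. Finally, Lemma A.4 gives $\tau\le T_*+10K_1^2$. ∎

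## B Proof of Theorem 2.1

Let $T:=\lceil(C_1/\lambda)\log(2/\gamma)\rceil$, so that $1/\gamma\le e^T$. The constants $C_2,C_3,\dots$ depend only on the quantities fixed in the theorem.

We write $\tilde\theta_t=(\tilde b_t,\tilde\Omega_t)$ for the GD iterates in the coordinates of Appendix A, with $\|(b,\Omega)\|^2:=b^2+\|\Omega\|^2$. We write $\hat\theta_t=(b_t,\Omega_t)$ for the limiting orbit with the same initial point. The entries of $\Omega_0$ are independent and uniform on $[-\sigma,\sigma]$. Hence $\|\omega_0^{(j)}\|\le\gamma_1/2$, and Proposition A.1 gives $\tau\le T$ and $b_t\ge2^{-T}$ for $t\le\tau$.

For a fixed pattern $p$, the step (4) is the linear map

$$
A_p(b,\Omega):=\big(b+\lambda\langle G_p,\Omega\rangle,\ \Omega+bG_p\big).
$$

Write $A_p=I+P$. Then $\|P\|\le1$ and $\|P^2\|\le\lambda\le1/2$. Thus $\|A_p\|\le2$ and $\|A_p^{-1}\|=\|(I-P)(I-P^2)^{-1}\|\le4$.

### B.1 The Limiting Orbit Avoids Ties

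**Lemma B.1.** There is $C_2$ such that, with $\varepsilon:=\sigma\delta e^{-C_2T}$, the following holds with probability at least $1-\delta$:

$$
|z_i^\top\omega_t^{(j)}|\ge\varepsilon\quad\text{and}\quad|q_i(\Omega_t)|\ge\varepsilon\qquad\text{for all }i,j\text{ and }t\le\tau. \tag{9}
$$

*Proof.* Each quantity in (9) is the absolute value at $\Omega_t$ of one of at most $nm+n2^m$ fixed linear functionals. These have norm at least $\alpha\gamma$, because $\|z_i\|\ge\gamma$.

Fix one such functional, a time $t\le T$, and a sequence $p_0,\dots,p_{t-1}$. Composing the functional with $A_{p_{t-1}}\cdots A_{p_0}$ gives a functional $\psi(b,\Omega)=\psi_0b+\langle\Psi,\Omega\rangle$ with $\|\psi\|\ge\alpha\gamma4^{-T}$.

If $\|\Psi\|\le\|\psi\|/2$, then $\|\Omega_0\|\le1/2$ implies

$$
|\psi(1,\Omega_0)|\ge\Big(\frac{\sqrt3}2-\frac14\Big)\|\psi\|\ge\frac{\|\psi\|}2 .
$$

Otherwise some entry of $\Omega_0$ has a coefficient of size at least $\|\psi\|/(2m\sqrt d)$, and we condition on the other entries. In both cases,

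$$
\Pr\big(|\psi(1,\Omega_0)|<\varepsilon\big)\le\frac{2m\sqrt d\,\varepsilon}{\sigma\|\psi\|}.
$$

A union bound over at most $(T+1)N^T(nm+n2^m)$ choices proves the lemma. ∎

### B.2 GD Follows the Limiting Orbit

Assume (9), and put $D_t:=\|\tilde\theta_t-\hat\theta_t\|$. Suppose that at some time $t\le\tau$,

$$
D_t\le\varepsilon\,2^{-T-1}/\sqrt m. \tag{10}
$$

Then $\tilde b_t\ge2^{-T-1}$. Every preactivation $x_i^\top w_t^{(j)}$ has the sign of its limiting counterpart and has size at least $\eta\varepsilon/2$. By (3),

$$
\big|\phi'(x_i^\top w_t^{(j)})-s_{ij}(\Omega_t)\big|\le\frac{4\kappa}{\eta\varepsilon},\qquad \Big|\frac{y_iF(W_t;x_i)}{\eta}-q_i(\tilde\Omega_t)\Big|\le\frac\kappa\eta .
$$

If $\eta\ge4\kappa/\varepsilon$, it follows that $y_if(\theta_t;x_i)$ has the sign of $q_i(\Omega_t)$ and that

$$
|y_if(\theta_t;x_i)|\ge\eta\varepsilon\,2^{-T-3}. \tag{11}
$$

The weight $g_i:=-\ell'(y_if(\theta_t;x_i))$ therefore differs from $\mathbf 1\{q_i(\Omega_t)<0\}$ by at most $2^{T+3}/(\eta\varepsilon)$.

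In the present coordinates, (GD) reads

$$
\tilde\omega_{t+1}^{(j)}=\tilde\omega_t^{(j)}+\frac{\tilde b_t}n\sum_ig_i\,\phi'(x_i^\top w_t^{(j)})\,z_i,\qquad \tilde b_{t+1}=\tilde b_t+\frac\lambda n\sum_ig_i\,\frac{y_iF(W_t;x_i)}\eta. \tag{12}
$$

Since $\|\tilde\theta_t\|\le2^{T+2}$, the preceding estimates give $\|\tilde\theta_{t+1}-A_{p_t}\tilde\theta_t\|\le C_34^T/(\eta\varepsilon)$. Hence, for $t<\tau$,

$$
D_{t+1}\le2D_t+\frac{C_34^T}{\eta\varepsilon}.
$$

We have $D_0=0$. If $\eta\ge C_416^T/\varepsilon^2$, induction gives $D_t\le C_38^T/(\eta\varepsilon)$, and thus (10), for all $t\le\tau$. This condition on $\eta$ follows from the hypothesis of the theorem when $C$ is large enough.

At time $s:=\tau$, every $q_i(\Omega_s)$ is positive. By (11), every $y_if(\theta_s;x_i)$ is at least $\eta\varepsilon2^{-T-3}\ge\sqrt\eta$. Therefore $L(\theta_s)\le e^{-\sqrt\eta}$, which proves the first claim.

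### B.3 The Stable Phase

Let $\phi'$ be $\beta$-Lipschitz. Write $L_t:=L(\theta_t)$ and $R_t:=1+\|\tilde\theta_t\|$. We show by induction that, for $t\ge s$,

$$
L_t<\frac{\log2}{2n},\qquad 18(1+\beta)\eta R_t^2L_t\le1,\qquad \tilde b_t\ge\frac{4}{\alpha\gamma\sqrt\eta}. \tag{13}
$$

At time $s$, we have $L_s\le e^{-\sqrt\eta}$, $R_s\le2^{T+3}$ and $\tilde b_s\ge2^{-T-1}$. So (13) holds after enlarging $C$. We may also assume $\eta\ge\max\{1,\kappa\}$.

Assume (13) at time $t$. Put $Q_i(\Omega):=y_iF(W;x_i)/\eta$, so that the $i$-th signed output is $\eta bQ_i(\Omega)$. We have $|Q_i|\le\|\Omega\|+1$ and $\|\nabla Q_i\|\le1$, and $\nabla Q_i$ is $\beta\eta$-Lipschitz. Let $\Delta:=\tilde\theta_{t+1}-\tilde\theta_t$. From (12), $|\ell'|\le\ell$ and $\lambda\le1$,

$$
\|\Delta\|\le L_tR_t,\qquad\langle\nabla L(\tilde\theta_t),\Delta\rangle\le-\eta\|\Delta\|^2 .
$$

On the segment from $\tilde\theta_t$ to $\tilde\theta_{t+1}$, the gradient of each output has norm at most $2\eta R_t$ and is $2(1+\beta)\eta^2R_t$-Lipschitz. Each output therefore moves by at most $2\eta R_t^2L_t\le1$, and the risk stays below $eL_t$. Since $|\ell'|\le\ell$ and $\ell''\le\ell$, the gradient of $L$ is Lipschitz on the segment with constant

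$$
eL_t\big(4\eta^2R_t^2+2(1+\beta)\eta^2R_t\big)\le18(1+\beta)\eta^2R_t^2L_t\le\eta .
$$

It follows that $L_{t+1}\le L_t-\eta\|\Delta\|^2/2$.

By the first part of (13), all signed outputs are positive. Hence $\tilde b_{t+1}\ge\tilde b_t$ and $\frac1n\sum_ig_i\ge L_t/2$. Projecting (12) on $w_*$ gives $\|\Delta\|\ge\tilde b_t\alpha\gamma L_t/2$. The third part of (13) now yields

$$
L_{t+1}\le L_t(1-2L_t).
$$

Also $R_{t+1}\le R_t(1+L_t)$, so $R_{t+1}^2L_{t+1}\le R_t^2L_t$. This closes the induction and shows that $L_t$ decreases to zero. ∎

## C Proof of Theorem 3.1

**Lemma C.1 (Reduction by symmetry).** Under Assumption 3, GD on (1) keeps $b_t^{(j)}=b_t$ and $w_t^{(j)}=\eta\mu\,a_j\omega_t$ for all $j$. With $z:=yx$, $\bar\eta:=\eta\mu^2$ and $\bar\lambda:=\lambda\mu^2$, we have $yf(\theta_t;x)=\bar\eta b_t\,\omega_t^\top z$ and

$$
\omega_{t+1}=\omega_t+b_tG_t,\qquad b_{t+1}=b_t+\bar\lambda\,\omega_t^\top G_t,\qquad G_t:=\mathbb E\,\frac{z}{1+\exp(\bar\eta b_t\,\omega_t^\top z)}. \tag{14}
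$$

*Proof.* Suppose $w^{(j)}=a_jw$ and $b^{(j)}=b$ for all $j$, as at time $0$. Then

$$
f(\theta;x)=\frac b2\big(\phi(x^\top w)-\phi(-x^\top w)\big)=\mu b\,x^\top w .
$$

Both $z$ and $g:=-\ell'(yf(\theta;x))$ are unchanged under $(x,y)\mapsto(-x,-y)$. Averaging over this symmetry gives

$$
\mathbb E[g\,\phi'(a_jx^\top w)\,z]=\mu\,\mathbb E[gz],\qquad \mathbb E[g\,ya_j\phi(a_jx^\top w)]=\mu\,\mathbb E[g\,w^\top z].
$$

The right sides do not depend on $j$, so the form of the iterates is preserved. Substituting $w=\eta\mu\omega$ gives (14). For the identity activation, all three identities hold directly. ∎

*Proof of Theorem 3.1.* Write $\omega_t=u_tw_*+v_t$ with $v_t\perp w_*$. We show that

$$
b_t>0,\qquad u_t\ge\gamma/2,\qquad\varrho\|v_t\|\le b_t \tag{15}
$$

from time $1$ until the error first falls to $\varepsilon$ or below. At time $1$ this follows from $b_1=1$ and $\omega_1=\mathbb Ez/2$.

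Suppose that (15) holds at time $t$ and that the error exceeds $\varepsilon$. We drop the subscript $t$.

**Step 1: the violation is comparable to $\|v\|$.** An error requires $v^\top z\le-\gamma u$. Chebyshev's inequality and (2) give

$$
\|v\|\ge\sqrt\varepsilon\,\gamma u\ge\sqrt\varepsilon\,\gamma^2/2. \tag{16}
$$

Let $h:=\mathbb E\max\{-\omega^\top z,0\}$. Since $u>0$, the moment bound in (2) gives $h\le\|v\|$. The small-ball bound gives $\Pr(\omega^\top z<-r\|v\|)\ge\varepsilon/2$, so $h\ge2\varrho\|v\|$.

Let $H:=-\omega^\top G$. Then

$$
0\le h-H=\mathbb E\,\frac{|\omega^\top z|}{1+\exp(\bar\eta b|\omega^\top z|)}\le\frac1{\bar\eta b}\le\varrho\|v\|,
$$

where the last step uses (15), (16) and the lower bound on $\bar\eta$. Therefore

$$
\varrho\|v\|\le H\le\|v\|. \tag{17}
$$

Since $w_*^\top G\ge0$, we have $v^\top G^\perp\le-H$. Together with (2) and (17), this gives $\varrho\le\|G^\perp\|\le1$.

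**Step 2: the conditions (15) persist.** We have $u_{t+1}\ge u$ and $b_{t+1}=b-\bar\lambda H\ge b(1-\bar\lambda/\varrho)>0$. Moreover,

$$
\|v_{t+1}\|^2\le\|v\|^2-2bH+b^2,\qquad b_{t+1}^2\ge b^2-2\bar\lambda bH .
$$

Using $\bar\lambda\le\varrho^2/2$ and (17),

$$
\frac{b_{t+1}^2}{\varrho^2}-\|v_{t+1}\|^2\ge\frac{b^2}{\varrho^2}-\|v\|^2+\varrho b\|v\|-b^2 .
$$

The right side is concave in $\|v\|$ and is nonnegative at both $\|v\|=0$ and $\|v\|=b/\varrho$. So (15) holds at time $t+1$.

**Step 3: geometric decay.** If the error exceeds $\varepsilon$ at times $1,\dots,t+1$, then

$$
b_t-b_{t+2}\ge\bar\lambda\varrho\big(\|v_t\|+\|v_{t+1}\|\big)\ge\bar\lambda\varrho\,b_t\|G_t^\perp\|\ge\bar\lambda\varrho^2b_t .
$$

If it exceeds $\varepsilon$ at times $1,\dots,2k+1$, then (15) and (16) give

$$
\varrho\sqrt\varepsilon\,\gamma^2/2\le b_{2k+1}\le e^{-\bar\lambda\varrho^2k}.
$$

This fails once $k>(\bar\lambda\varrho^2)^{-1}\log\big(2/(\varrho\sqrt\varepsilon\gamma^2)\big)$, which proves the theorem. ∎

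## D Proof of Theorem 4.1

Apply Lemma C.1. Put

$$
\bar\gamma:=2\gamma\le\tfrac1{32},\qquad \zeta_1=(\bar\gamma,1),\quad\zeta_2=(\bar\gamma,-1),\quad\zeta_3=(1,\tfrac14),
$$

and set $\Lambda:=\bar\eta/12$, $\chi:=\bar\lambda/36$ and $r_t=(u_t,v_t):=6\omega_t$. Then (14) becomes

$$
r_{t+1}=r_t+b_t\sum_{k=1}^3g_k\zeta_k,\qquad b_{t+1}=b_t+\chi\sum_{k=1}^3g_k\,r_t^\top\zeta_k,\qquad g_k=\frac1{1+\exp(\Lambda b_t\,r_t^\top\zeta_k)} .
$$

The risk is $\frac13\sum_k\ell(\Lambda b_t\,r_t^\top\zeta_k)$, and $\|\zeta_k\|\le1.04$. The first step gives $b_1=1$ and $r_1=(\tfrac12+\bar\gamma,\tfrac18)$.

### D.1 Frozen Outer Layer

Here $b_t=1$. Let $\Lambda_0:=64\log(1/\bar\gamma)$ and $T_0:=1/(13\bar\gamma^2\Lambda_0^2)$. It suffices to show that $L(\theta_t)\ge1/10$ for $1\le t\le T_0$, since $L(\theta_0)=\log2$.

**Case $\Lambda\le\Lambda_0$.** Since $q/(1+e^q)\le1/e$ for all $q$,

$$
\|\Lambda r_{t+1}\|^2\le\|\Lambda r_t\|^2+3\Lambda+10\Lambda^2\le\|\Lambda r_t\|^2+13\Lambda_0^2 .
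$$

For $t\le T_0$, the average of $\Lambda r_t^\top\zeta_1$ and $\Lambda r_t^\top\zeta_2$ is therefore $\bar\gamma\Lambda u_t\le1$. Hence $L(\theta_t)\ge\ell(1)/3>1/10$.

**Case $\Lambda>\Lambda_0$.** Define a reference orbit $\hat r_t=(\tfrac12+\bar\gamma t,\hat v_t)$, where $\hat v_t=1/8$ for odd $t$ and $\hat v_t=-7/8$ for even $t$. For $1\le t\le T_0$, we have $\bar\gamma(\tfrac12+\bar\gamma t)\le1/32$, so $|\hat r_t^\top\zeta_k|\ge3/32$ for all $k$. Exactly one of these inner products is negative: the one with $k=2$ at odd times, and the one with $k=1$ at even times. The increment $\hat r_{t+1}-\hat r_t$ is the corresponding $\zeta_k$.

If $\|r_t-\hat r_t\|\le1/40$, then each $r_t^\top\zeta_k$ has the sign of $\hat r_t^\top\zeta_k$ and has size at least $1/16$. Each $g_k$ is then within $e^{-\Lambda/16}\le\bar\gamma^4$ of the corresponding indicator, so the distance between the orbits grows by at most $4\bar\gamma^4$. Since $r_1=\hat r_1$ and $4\bar\gamma^4T_0\le1/40$, this holds throughout $1\le t\le T_0$. One pair of examples is thus misclassified at every such time, and $L(\theta_t)\ge(\log2)/3>1/10$.

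### D.2 Trained Outer Layer

Here $\chi\in(0,1)$. Starting from $(b_1,r_1)$, consider the alternating recursion

$$
h_t:=(-1)^{t-1}v_t-\bar\gamma u_t,\qquad u_{t+1}=u_t+\bar\gamma b_t,\qquad v_{t+1}=v_t+(-1)^tb_t,\qquad b_{t+1}=b_t-\chi h_t. \tag{18}
$$

It satisfies $h_t+h_{t+1}=b_t-\bar\gamma(u_t+u_{t+1})$. Consequently,

$$
b_{t+1}=(1-\chi)h_t+h_{t+1}+\bar\gamma(u_t+u_{t+1}), \tag{19}
$$

$$
h_{t+2}=(1-\chi)h_t-\bar\gamma^2(b_t+b_{t+1}). \tag{20}
$$

We have $h_1,h_2\in(0,1)$. Let $T$ be the first time with $h_T\le0$.

**The recursion is the limit of GD.** Induction using (19) shows that, for $1\le t<T$,

$$
u_t\ge\tfrac12,\qquad \bar\gamma\le b_t\le1,\qquad b_t>h_t+\bar\gamma u_t=|v_t| .
$$

Hence $v_t$ alternates in sign and $|v_t|\le1$ for all $t\le T$. Also $b_T>0$.

For $t\le T$, the inner products of $r_t$ with $\zeta_1$ and $\zeta_2$ are, in some order, $-h_t$ and $|v_t|+\bar\gamma u_t>0$. The inner product with $\zeta_3$ is at least $1/4$. So, before time $T$, (18) is exactly the GD update with each $g_k$ replaced by the indicator of misclassification.

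If $h_T\neq0$, none of these inner products vanishes. By continuity, the GD iterates up to time $T$ converge to (18) as $\Lambda\to\infty$. At time $T$ all three limiting inner products are positive, so $L(\theta_T)\le e^{-\Omega(\eta)}$.

**The number of steps.** If $T>2k+1$ with $k\ge1$, then (20) gives

$$
0<h_{2k+1}\le(1-\chi)^k-\bar\gamma^3 .
$$

This is impossible for $k\ge3\log(1/\bar\gamma)/\chi$. Thus $T\le3+6\log(1/\bar\gamma)/\chi$, which is the stated bound.

**The exceptional stepsizes.** For fixed $t$, the quantity $h_t$ defined by (18) is a polynomial in $\chi$. At $\chi=1$, we have $b_1,b_2>0$ and $b_3=\bar\gamma(u_1+u_2)>0$. Induction using (18) and (20) then gives $h_t<0$ and $b_t>0$ for every $t\ge3$. No $h_t$ is therefore the zero polynomial, and $h_T=0$ can occur for only countably many $\chi$. ∎
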